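# An Elementary Proof of the Error Bound for Off-Policy Exploitability Evaluation in Two-Player Zero-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy exploitability evaluation uses logged play to estimate how far a policy profile is from equilibrium. Abe and Kaneko bounded the error of two estimators for this task, based on doubly robust (DR) estimation and double reinforcement learning (DRL), using Rademacher complexity, chaining and Talagrand's inequality. We give one short proof for both estimators that uses none of these tools. Their covering assumption forces the policy class to be finite, and finitely many sample averages control the effect of the fitted models. The one-dimensional central limit theorem and a union bound then finish the proof, with an explicit constant. The same argument bounds the regret of policy profile selection. Separately, we show that the best possible constant in the theorem has order $\sqrt{\log|\mathcal S|}$, where $\mathcal S$ is the state space.

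## 1 Introduction

Off-policy evaluation (OPE) asks how well a policy would perform when all available data were collected under another one. In a two-player zero-sum Markov game (TZMG), performance depends on the opponent, so a natural target is exploitability, the total gain available to the two players from best responding.

Abe and Kaneko [1] built exploitability estimators from the DR [6] and DRL [7] value estimators. Their main result (Theorem 4 for DR, Theorem 5 for DRL) says that for each $\delta$ there is a constant $C$ such that, for large $n$, the error is at most
$$C\left(\kappa(\Pi)+\sqrt{\log(1/\delta)}\right)\sqrt{\Upsilon^*/n}$$
with probability at least $1-2\delta$. Here $\kappa(\Pi)$ is an entropy integral of the policy class, and $\Upsilon^*$ is a worst-case second moment. Their argument adapts the empirical process analysis of Zhou, Athey and Wager [11].

We prove this bound from two short lemmas. Both exploit the finiteness of the state and action spaces, which the proofs in [1] also assume. The first lemma bounds $\log|\Pi|$ in terms of $\kappa(\Pi)$. The second replaces the fitted models by the true ones, using the usual doubly robust expansion and the triangle inequality. The entire proof is in Section 5.

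We need neither the boundedness of the fitted models nor the growth rate of the covering numbers assumed in [1], and our constant does not depend on $\delta$. We make one condition explicit, namely $\Upsilon^*>0$, because the statement is false without it. Section 7 shows this, and also shows that $C$ must depend on the game. Neither that section nor the appendix is used in the main proof.

## 2 Preliminary

### 2.1 Two-Player Zero-Sum Markov Game

The game has a finite state space $\mathcal S$, finite action spaces $\mathcal A_1,\mathcal A_2$, a horizon $T$ and a discount factor $\gamma\in[0,1]$. Write $a_t=(a_t^1,a_t^2)$, $x_t=(s_t,a_t)$ and $x_{t:u}=(x_t,\dots,x_u)$. The first state has law $P_I$. Given the history up to $x_t$, the next state has law $P(\cdot\mid x_t)$, and player 1 receives a reward $r_t$ with mean $R(x_t)$. Player 2 receives $-r_t$.

A profile $\pi=(\pi_1,\pi_2)$ of Markov policies chooses $a$ with probability $\pi_t(a\mid s)=\pi_{1,t}(a^1\mid s)\pi_{2,t}(a^2\mid s)$ at step $t$. Its value to player 1 is
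$$v(\pi)=\mathbb E_\pi\Big[\sum_{t=1}^T\gamma^{t-1}r_t\Big].$$
Let $p_t^\pi$ be the law of $x_t$ under $\pi$. For a function $f_t$ of $x_t$, put $\bar f_t(s)=\sum_a\pi_t(a\mid s)f_t(s,a)$. The value functions of $\pi$ satisfy
$$Q_t(x)=R(x)+\gamma\sum_{s'}P(s'\mid x)V_{t+1}(s'),\qquad V_t=\bar Q_t,\qquad V_{T+1}=0.$$

### 2.2 Exploitability

Fix a nonempty class $\Pi=\Pi_1\times\Pi_2$ and a target profile $\pi^e$. The exploitability of $\pi^e$ relative to $\Pi$ is
$$v^{\exp}_\Pi(\pi^e)=\sup_{\pi_1\in\Pi_1}v(\pi_1,\pi_2^e)-\inf_{\pi_2\in\Pi_2}v(\pi_1^e,\pi_2).\tag{1}$$
It involves only the profiles in
$$\Lambda=(\Pi_1\times\{\pi_2^e\})\cup(\{\pi_1^e\}\times\Pi_2).$$
We write $v^{\exp}$ when the class consists of all Markov profiles.

## 3 Off-Policy Evaluation in Two-Player Zero-Sum Markov Games

The data $\mathcal D$ consist of $n$ independent trajectories generated by a behavior profile $\pi^b$. As in [1], the game, $\pi^b$, $\pi^e$ and $\Pi$ stay fixed as $n$ grows.

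### 3.1 Notation

We write $\mathbb E_{\mathcal D}$ for the sample average. The symbols $\mathbb E_b$ and $\mathbb V_b$ denote the mean and variance over one fresh trajectory from $\pi^b$, with any fitted quantities held fixed. Let $\mathcal X$ be the finite set of paths $x_{1:T}$ that have positive probability under $\pi^b$.

Put $\pi[t{:}u]=\prod_{l=t}^u\pi_l(a_l\mid s_l)$, with empty products equal to $1$. The cumulative and marginal density ratios are
$$\rho_t=\frac{\pi[1{:}t]}{\pi^b[1{:}t]},\qquad \mu_t=\frac{p_t^\pi(x_t)}{p_t^{\pi^b}(x_t)}.$$
We treat both estimators at once by writing $w_t=\rho_t$ for DR and $w_t=\mu_t$ for DRL, with $w_0=1$.

**Assumption 1.** Rewards satisfy $|r_t|\le R_{\max}$. There is a constant $C_0$ such that $\pi_t(a\mid s)\le C_0\,\pi_t^b(a\mid s)$ for all $\pi\in\Pi\cup\Lambda$, all $t$ and $a$, and all states $s$ that $\pi^b$ can reach at step $t$.

This is Assumption 1 of [1]. It gives $0\le w_t\le C_0^t$.

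## 4 Off-Policy Value Estimators

For weights $w'$ and state-action functions $q$, define the score
$$\psi(w',q)=\sum_{t=1}^T\gamma^{t-1}\Big(w'_t\big(r_t-q_t(x_t)\big)+w'_{t-1}\bar q_t(s_t)\Big).$$
Let $\psi_\pi=\psi(w,Q)$ be the score with the true weights and Q-functions of $\pi$, and let
$$\Upsilon^*=\sup_{\pi\in\Pi}\mathbb E_b[\psi_\pi^2].$$

The functions $Q_t$ and $w_t$ can be written as
$$
\begin{aligned}
Q_t(x_t)&=\sum_{u=t}^T\sum_{x_{t+1:u}}\gamma^{u-t}\,\pi[t{+}1{:}u]\,F(x_{t:u}),\\
\rho_t&=\pi[1{:}t]\,W^{\rm DR}(x_{1:t}),\\
\mu_t&=\sum_{x_{1:t-1}}\pi[1{:}t]\,W^{\rm DRL}(x_{1:t}),
\end{aligned}\tag{2}
$$
with coefficients that do not involve $\pi$:
$$F(x_{t:u})=R(x_u)\prod_{l=t}^{u-1}P(s_{l+1}\mid x_l),\qquad W^{\rm DR}(x_{1:t})=\frac1{\pi^b[1{:}t]},$$
$$W^{\rm DRL}(x_{1:t})=\frac{P_I(s_1)\prod_{l=1}^{t-1}P(s_{l+1}\mid x_l)}{p_t^{\pi^b}(x_t)}.$$

Split the data into a fixed number $K$ of equal folds $\mathcal D_1,\dots,\mathcal D_K$. A model fitted outside fold $k$ gives coefficients $\hat F^{-k}$ and $\hat W^{-k}$. Substituting them in (2) gives $\hat Q^{-k}$ and $\hat w^{-k}$, with $\hat w_0^{-k}=1$. The value estimator of [1] is
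$$\hat v(\pi)=\frac1K\sum_{k=1}^K\mathbb E_{\mathcal D_k}\big[\psi(\hat w^{-k},\hat Q^{-k})\big].$$

**Assumption 2.** There are $\alpha_1,\alpha_2>0$ with $\alpha_1+\alpha_2\ge1/2$ such that
$$\mathbb E\big[(\hat F^{-k}-F)^2\big]=o(n^{-2\alpha_1}),\qquad \mathbb E\big[(\hat W^{-k}-W)^2\big]=o(n^{-2\alpha_2})$$
for each fold $k$ and each coefficient that occurs when (2) is evaluated along a path in $\mathcal X$.

These are conditions (4a) and (4b) of [1] for DR, and (4a) and (5a) for DRL. They are imposed term by term in the path sums, which is how (4a) is used in the proof of Lemma 2 of [1].

## 5 Off-Policy Exploitability Estimators

The estimator $\hat v^{\exp}(\pi^e)$ is (1) with $\hat v$ in place of $v$.

Given a finite list of sequences in $\mathcal S^T$, the Hamming distance between two profiles is the fraction of those sequences along which some player's action distribution differs at some step. Consider the least number of closed $\epsilon$-balls, centered in $\Pi$, that cover $\Pi$. Its supremum over all lists is $N_H(\epsilon,\Pi)$, and
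$$\kappa(\Pi)=\int_0^1\sqrt{\log N_H(\epsilon^2,\Pi)}\,d\epsilon.$$
The integrand vanishes for $\epsilon\ge1$, so this agrees with the definition in [1].

**Assumption 3.** $N_H(\epsilon,\Pi)<\infty$ for every $\epsilon>0$.

This is implied by Assumption 3 of [1], which also prescribes a growth rate.

**Theorem 1 (Estimation error bound for DR and DRL).** *Suppose that Assumptions 1–3 hold and $\Upsilon^*>0$. Then $\Pi$ is finite. Let $\lambda\ge1$ be the least number such that $\mathbb V_b[\psi_\pi]\le\lambda^2\Upsilon^*$ for all $\pi\in\Lambda$. For every $\delta\in(0,1)$ there is $N_\delta$ such that, for each $n\ge N_\delta$, with probability at least $1-2\delta$,*
$$
\big|\hat v^{\exp}(\pi^e)-v_\Pi^{\exp}(\pi^e)\big|
\le\lambda\sqrt{\frac{8\Upsilon^*\log(|\Pi|/\delta)}{n}}
\le C\left(\kappa(\Pi)+\sqrt{\log\frac1\delta}\right)\sqrt{\frac{\Upsilon^*}{n}},\tag{3}
$$
*where $C=\lambda\sqrt{8|\mathcal S|}$.*

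The outer inequality is the conclusion of Theorems 4 and 5 of [1]. If $\pi^e\in\Pi$, as the proof in [1] implicitly assumes, then $\Lambda\subseteq\Pi$ and $\lambda=1$. The factor $\lambda$ lets us cover targets outside $\Pi$ as well.

### Proof of Theorem 1

**Counting the policy profiles.** The Hamming distance does not distinguish a small change in a policy from a large one. On a finite state space, this has the following consequence.

**Lemma 1.** *Under Assumption 3, $\Pi$ is finite and $\log|\Pi|\le|\mathcal S|\,\kappa(\Pi)^2$.*

*Proof.* Use the list of the $|\mathcal S|$ constant sequences $(s,\dots,s)$. Distinct profiles differ along at least one of them, so their distance is at least $1/|\mathcal S|$. Hence $N_H(\epsilon^2,\Pi)\ge|\Pi|$ for $0<\epsilon<|\mathcal S|^{-1/2}$. Thus $\Pi$ is finite, and integrating over this interval gives the inequality. ∎

**Removing the fitted models.** Next, we show that $\hat v(\pi)$ is an average of independent variables, up to a negligible error.

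**Lemma 2.** *Under Assumptions 1 and 2, $\mathbb E_b[\psi_\pi]=v(\pi)$ for all $\pi\in\Pi\cup\Lambda$, and*
$$\sup_{\pi\in\Pi\cup\Lambda}\big|\hat v(\pi)-\mathbb E_{\mathcal D}[\psi_\pi]\big|=o_p(n^{-1/2}).$$

*Proof.* For either choice of weights and any function $f_t$,
$$\mathbb E_b[w_tf_t(x_t)]=\mathbb E_\pi[f_t(x_t)]=\mathbb E_b[w_{t-1}\bar f_t(s_t)].\tag{4}$$
The first equality is a change of measure. For $t=1$, the second holds because $s_1\sim P_I$. For $t>1$, it follows from the first equality at step $t-1$, applied to $x\mapsto\sum_sP(s\mid x)\bar f_t(s)$. By (4), the terms in $Q_t$ and $\bar Q_t$ cancel in $\mathbb E_b[\psi_\pi]$, leaving $\sum_t\gamma^{t-1}\mathbb E_\pi[R(x_t)]=v(\pi)$.

Fix a fold $k$, and put $e_t=\hat w_t^{-k}-w_t$ and $g_t=\hat Q_t^{-k}-Q_t$. Let $\|e\|$ and $\|g\|$ be the suprema of their absolute values over steps, paths in $\mathcal X$ and profiles in $\Pi\cup\Lambda$. The sums in (2) are finite, and each coefficient is multiplied by a number in $[0,1]$. Assumption 2 and Markov's inequality therefore give
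$$\|g\|=o_p(n^{-\alpha_1}),\qquad\|e\|=o_p(n^{-\alpha_2}).$$
By Assumption 1, we also have $|\bar g_t|\le\|g\|$ along paths in $\mathcal X$.

Let $h=\psi(\hat w^{-k},\hat Q^{-k})-\psi_\pi$. Expanding, and using $e_0=V_{T+1}=0$, we obtain
$$h=\sum_{t=1}^T\gamma^{t-1}\Big[e_t(r_t+\gamma V_{t+1}-Q_t)+(w_{t-1}\bar g_t-w_tg_t)+(e_{t-1}\bar g_t-e_tg_t)\Big].\tag{5}$$
The first term has conditional mean zero given $x_{1:t}$, by the Bellman equation. The second has mean zero by (4). Hence, uniformly in $\pi$,
$$|\mathbb E_b[h]|\le2T\|e\|\|g\|=o_p(n^{-1/2}).\tag{6}$$

It remains to compare $\mathbb E_{\mathcal D_k}[h]$ with $\mathbb E_b[h]$. Set $r_0=1$, and list the finitely many bounded variables
$$r_t\,\mathbf 1\{x_{1:T}=\xi\},\qquad 0\le t\le T,\quad\xi\in\mathcal X,$$
as $\phi_1,\dots,\phi_M$. For any real coefficients $c_j$, including data-dependent ones,
$$\Big|(\mathbb E_{\mathcal D_k}-\mathbb E_b)\Big[\sum_jc_j\phi_j\Big]\Big|\le Z_k\max_j|c_j|,\qquad Z_k:=\sum_j\big|(\mathbb E_{\mathcal D_k}-\mathbb E_b)[\phi_j]\big|.\tag{7}$$
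Chebyshev's inequality gives $Z_k=O_p(n^{-1/2})$.

On each path, (5) is affine in the rewards, so $h$ is a linear combination of the $\phi_j$. Since $w_t$, $Q_t$ and $V_t$ are uniformly bounded, its coefficients are $O(\|e\|+\|g\|+\|e\|\|g\|)=o_p(1)$, uniformly in $\pi$. Thus (6) and (7) give $\sup_\pi|\mathbb E_{\mathcal D_k}[h]|=o_p(n^{-1/2})$. Averaging over the $K$ folds proves the lemma. ∎

**Bounding the exploitability error.** Put $z=\sqrt{2\log(|\Pi|/\delta)}>0$. A standard normal variable $G$, with density $\varphi$, satisfies
$$\Pr(|G|>z)=2e^{-z^2/2}\int_0^\infty e^{-zu}\varphi(u)\,du<e^{-z^2/2}=\frac{\delta}{|\Pi|}.$$
Fix $\pi\in\Lambda$. By Lemma 2, the central limit theorem and Slutsky's lemma, $\sqrt n(\hat v(\pi)-v(\pi))$ converges in law to a centered, possibly degenerate, normal variable with variance at most $\lambda^2\Upsilon^*$. Since $|\Lambda|\le2|\Pi|$, a union bound yields
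$$\limsup_{n\to\infty}\Pr\Big(\max_{\pi\in\Lambda}|\hat v(\pi)-v(\pi)|>z\lambda\sqrt{\Upsilon^*/n}\Big)\le2|\Pi|\Pr(|G|>z)<2\delta.\tag{8}$$
The probability in (8) is therefore at most $2\delta$ for all large $n$.

Replacing $v$ by $\hat v$ changes each of the two terms in (1) by at most $\sup_\Lambda|\hat v-v|$. Thus
$$\big|\hat v^{\exp}(\pi^e)-v_\Pi^{\exp}(\pi^e)\big|\le2\sup_{\pi\in\Lambda}|\hat v(\pi)-v(\pi)|.\tag{9}$$
Together, (8) and (9) give the first inequality in (3), and Lemma 1 gives the second. This proves Theorem 1. ∎

### Infinite policy classes

Lemma 1 shows that the covering assumption excludes the class of all Markov profiles as soon as one player has two actions. Abe and Kaneko also assert $\sqrt n$-consistency for that class. Our argument supplies it.

**Corollary 1.** *Under Assumptions 1 and 2 alone, $\hat v^{\exp}(\pi^e)-v_\Pi^{\exp}(\pi^e)=O_p(n^{-1/2})$.*

*Proof.* The scores $\psi_\pi$ are linear combinations of the $\phi_j$ with uniformly bounded coefficients. Apply (7) to them on each fold, then use Lemma 2 and (9). ∎

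## 6 Best Evaluation Policy Profile Selection

Let $\hat\pi$ minimize $\hat v^{\exp}$ over $\Pi$, and let $\pi^*$ minimize $v_\Pi^{\exp}$ over $\Pi$.

**Theorem 2 (Exploitability bound of $\hat\pi$).** *Under the hypotheses of Theorem 1, for every $\delta\in(0,1)$ and each sufficiently large $n$, with probability at least $1-2\delta$,*
$$v_\Pi^{\exp}(\hat\pi)-v_\Pi^{\exp}(\pi^*)\le\sqrt{32|\mathcal S|}\left(\kappa(\Pi)+\sqrt{\log\frac1\delta}\right)\sqrt{\frac{\Upsilon^*}n}.$$
*Moreover, $\hat\pi$ minimizes $v_\Pi^{\exp}$ over $\Pi$ with probability tending to one.*

*Proof.* Apply (9) at $\hat\pi$ and at $\pi^*$. Since $\hat v^{\exp}(\hat\pi)\le\hat v^{\exp}(\pi^*)$, the left side is at most $4\max_\Pi|\hat v-v|$. Now use Lemma 1 and the union bound (8), with $\Pi$ in place of $\Lambda$ and $\lambda=1$. For the last assertion, the left side tends to zero in probability and takes values in a fixed finite set. ∎

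Theorems 6 and 7 of [1] bound $v^{\exp}(\hat\pi)-v^{\exp}(\pi^*)$ instead. These bounds follow from the last assertion when $\pi^*$ is unique, or when ties in its definition are broken toward the largest $v^{\exp}$. The difference is then nonpositive with probability tending to one.

## 7 Sharpness

We show that the condition $\Upsilon^*>0$ cannot be dropped from Theorem 1 and that $C$ cannot be an absolute constant.

Both examples have $T=1$ and use exact weights, so DR and DRL coincide. Player 1 has actions $\{0,1\}$, and $\pi_1^b$ is uniform. Player 2's action has no effect, and $\Pi_2=\{\pi_2^e\}=\{\pi_2^b\}$. The target $\pi_1^e$ always plays $0$. All mean rewards vanish, so the true exploitability is zero. Both examples satisfy all the hypotheses of [1, Theorems 4 and 5].

### 7.1 The Second Moment Must Be Positive

Take one state and identically zero rewards, so that $\Upsilon^*=0$. Let $\Pi_1$ consist of the two pure policies, and let the fitted reward of action $a\in\{0,1\}$ be $a/n$. If $f$ is the observed frequency of action $1$, then
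$$\hat v^{\exp}(\pi^e)=\max\{0,(1-2f)/n\}.$$
This is positive with probability tending to $1/2$, while the claimed bound is zero. The bound therefore fails for $\delta<1/4$, whatever $C$ is. Corollary 1 still applies.

### 7.2 The Constant Must Depend on the Game

**Theorem 3 (Order of the best constant).** *The outer inequality in (3) holds with $C=26\lambda\sqrt{\log(2|\mathcal S|)}$. Conversely, for every sufficiently large $m$ there is an instance with $|\mathcal S|=m$ and $\pi^e\in\Pi$ in which it fails for $\delta=1/4$ whenever $C\le\frac14\sqrt{\log m}$.*

*Proof.* For the first assertion, replace Lemma 1 by the finer count in Appendix A, and note that $8\cdot84<26^2$.

For the second, let the state be uniform on $\{1,\dots,m\}$. Action $0$ pays $0$, and action $1$ pays a fair random sign. Use the exact model as the fitted model. Let $\Pi_1=\{\pi^0,\dots,\pi^m\}$, where $\pi^0=\pi_1^e$ and, for $j\ge1$, $\pi^j$ plays $1$ exactly in state $j$.

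On any list of states, the distance from $\pi^j$ to $\pi^0$ is the frequency of $j$. At most $1/\epsilon$ frequencies exceed $\epsilon$, so $N_H(\epsilon,\Pi)\le1+1/\epsilon$. By Jensen's inequality,
$$\kappa(\Pi)^2\le\int_0^1\log(2/\epsilon^2)\,d\epsilon=2+\log2.$$
In particular, $\kappa(\Pi)+\sqrt{\log4}<4$.

The scores are $\psi_0=0$ and $\psi_j=2r_1\mathbf 1\{s_1=j,\ a_1^1=1\}$ for $j\ge1$. The latter are centered and uncorrelated, with variance $\Upsilon^*=2/m$. By the multivariate central limit theorem,
$$\sqrt{n/\Upsilon^*}\;\hat v^{\exp}(\pi^e)\xrightarrow{d}\max\{0,G_1,\dots,G_m\},$$
where the $G_j$ are independent standard normal variables.

If $C\le\frac14\sqrt{\log m}$, the probability that the bound holds has limit superior at most $\Pr(G\le\sqrt{\log m})^m$. This tends to zero as $m\to\infty$, because $\Pr(G>\sqrt{\log m})=m^{-1/2+o(1)}$. For large $m$, it is below $1-2\delta=1/2$. ∎

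The chaining argument in [1] appears to give an absolute constant, and this example locates the step that fails. Lemma 7(2) there bounds the $\epsilon$-covering number of the scores, in empirical $L^2$ distance divided by the diameter, by $N_H(\epsilon^2,\Pi)$. In the example, the normalized distances between distinct scores converge to $1$ or $1/\sqrt2$. A cover of radius $1/2$ thus eventually needs $m+1$ centers, whereas $N_H(1/4,\Pi)\le5$. Theorem 1 establishes the stated bound without that comparison.

## 8 Related Work

The exploitability estimators and the bound reproved here are due to Abe and Kaneko [1]. Their analysis follows Zhou, Athey and Wager [11], who build on Athey and Wager [2]. Those two works allow general covariate spaces, to which our argument does not apply.

The value estimators come from Jiang and Li [6] and Kallus and Uehara [7]. Expansion (5) and the product bound (6) are standard in the analysis of such estimators [3, 7], and they also appear in [1]. Our proof departs from [1] at the empirical process terms, which we handle with Lemma 1 and inequality (7).

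There are precedents for using finiteness in this way. The simulation lemma of Kearns and Singh [8] controls all policies through finitely many estimated quantities. Yin, Bai and Wang [10] obtain uniform OPE bounds for a model-based estimator in tabular single-agent problems, including by a union bound over deterministic policies. Cui and Du [4] study offline equilibrium learning in TZMGs. These works give finite-sample results for other procedures. They do not treat DR or DRL with slowly converging fitted models.

The spanning argument in Appendix A is the linear-algebraic proof of the Sauer–Shelah lemma, as in Smolensky [9] and Gurvits [5]. Hanneke, Meng, Moran and Shaeiri [12] give a recent multiclass version and further history.

## 9 Conclusion

The DR and DRL exploitability error bounds follow from a count of the policy class, one expansion of the score, and the central limit theorem. The same expansion gives $\sqrt n$-consistency for arbitrary policy classes with overlap, and a finer count gives the optimal order of the constant. As in [1], the threshold $N_\delta$ depends on the instance and on the fitted models. Making it explicit would require quantitative versions of the rates in Assumption 2.

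## Appendix A: A Finer Count of the Policy Class

The following lemma is used only in Theorem 3.

**Lemma 3.** *Under Assumption 3, $\log|\Pi|\le84\,\kappa(\Pi)^2\log(2|\mathcal S|)$.*

*Proof.* By Lemma 1, $\Pi$ is finite. Put $m=|\mathcal S|$, $N=N_H(1/4,\Pi)$ and $L=\log N$. Monotonicity of $N_H$ gives $L\le4\kappa(\Pi)^2$.

View a profile as a function on $\mathcal S$, with $\pi(s)=(\pi_{i,t}(\cdot\mid s))_{i,t}$. For each $J\subseteq\mathcal S$, the constant sequences indexed by $J$ give at most $N$ centers such that every profile differs from some center on at most $|J|/4$ states of $J$. For real $u\ge0$, let $B(u)$ be the largest number of distinct restrictions of $\Pi$ to a set of at most $u$ states. Thus $B(u)=1$ for $u<1$.

**Step 1: Reducing to small sets of states.** Fix $J$ and values $(y_s)_{s\in J}$, and let $\chi_s(\pi)=\mathbf 1\{\pi(s)=y_s\}$. Each binary pattern $(\chi_s(\pi))_{s\in J}$ differs from the pattern of a center in at most $|J|/4$ places. By Hoeffding's bound $\Pr(\mathrm{Bin}(j,1/2)\le j/4)\le e^{-j/8}$, there are at most $N2^{|J|}e^{-|J|/8}$ patterns.

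If $|J|>8L$, some pattern is therefore missing. That is, for some $I\subseteq J$,
$$\prod_{s\in I}\chi_s\prod_{s\in J\setminus I}(1-\chi_s)=0\quad\text{on }\Pi.$$
Expanding this identity expresses the monomial $\prod_{s\in J}\chi_s$ as a linear combination of monomials on smaller sets.

As $J$ and $y$ vary, the monomials span $\mathbb R^\Pi$, since those with $J=\mathcal S$ include all point indicators. By induction, those with $|J|\le d:=\min\{m,8L\}$ already span. There are at most $(m+1)^d$ such sets $J$, and each carries at most $B(d)$ nonzero monomials. Hence
$$|\Pi|\le(m+1)^dB(d).$$

**Step 2: Counting restrictions to small sets.** A restriction to $J$ is determined by a nearest center, the subset of $J$ on which it differs from that center, and its values on that subset. Thus
$$B(u)\le N2^uB(u/4).$$
Starting from $u=d\le m$, at most $1+\log_4m$ iterations bring the argument below $1$. Consequently,
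$$\log B(d)\le L(1+\log_4m)+\tfrac43d\log2.$$

Combining the two steps and using $d\le8L$, we obtain
$$\log|\Pi|\le\Big(8+\frac1{\log2}+\frac{32}3\Big)L\log(2m)\le21L\log(2m)\le84\,\kappa(\Pi)^2\log(2m).\qquad∎$$
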